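# A Short Proof of FCR Control for Empirical Bayes Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhao and Hwang (2010) considered $p$ independent normal observations with known variances $\sigma_i^2$, whose means are drawn independently from an unknown, non-degenerate normal prior. They proved that the empirical Bayes intervals built from moment estimators asymptotically control the Bayes *false coverage rate (FCR)* for any selection rule, provided that $\sum_i\sigma_i^4=o(p^2/(\log p)^{1+\epsilon})$ for some $\epsilon>0$. We give a self-contained proof consisting of one algebraic identity, a union bound and a variance calculation. The same argument yields their second theorem, in which a positive proportion of the parameters is selected and only $\sum_i\sigma_i^4=o(p^2)$ is needed. It also allows $\epsilon=0$ in the first theorem. An example, with variances depending on $p$, shows that $o(p^2/\log p)$ cannot be relaxed to $O(p^2/\log p)$.

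**Keywords:** Multiplicity; Selective Inference; Shrinkage.

## 1. Introduction

A confidence interval is often reported only because the estimate at its center looked interesting. In a microarray study, for example, thousands of genes are measured and intervals are given for the few that stand out. The usual coverage probability does not account for this choice.

Benjamini and Yekutieli (2005) therefore proposed controlling the FCR, the expected proportion of reported intervals that miss their parameters. Zhao and Hwang (2010) averaged the FCR over a prior distribution. Their main theorem (their Theorem 3.1) concerns the normal model with known variances and a normal prior. Under a growth condition on the variances, it says that empirical Bayes intervals of the kind studied by Morris (1983) control this average asymptotically, whatever the selection rule. Their Theorem 3.2 weakens the growth condition when a positive proportion of the parameters is selected. Our numbering and comparisons refer to their 2010 manuscript; we have not consulted the journal version (Zhao and Hwang, 2012).

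Their proof, the only one known to us, works with the posterior non-coverage probabilities of the estimated intervals. It develops two convergence criteria for these probabilities, one for each theorem. To verify the criteria, it restricts to an event on which the estimated prior variance stays away from zero, and there bounds two errors in the center and one in the length. The first theorem then uses a limit theorem for normal extremes. The second uses a separate argument with the law of large numbers and dominated convergence. Zhao (2009) follows the same posterior route for a mixture prior.

In this paper, we compare the coverage *events* directly. Once its denominators are cleared, the inequality defining the empirical Bayes interval is the inequality defining the Bayes interval, with an explicit perturbation. The perturbation has a bound that is free of $\sigma_i$ and holds for every sample, even when the estimated prior variance is zero. One union bound then covers both theorems. The posterior coverage of the estimated intervals, the two criteria, the extreme value theorem and the second argument are no longer needed.

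Several ingredients come from earlier work. That Bayes intervals are unaffected by selection under the correct prior is well known; see Dawid (1994), Yekutieli (2012), and Theorems 2.1 and 2.2 of Zhao and Hwang (2010). The standardized posterior residual $T_i$ used below appears in Zhao and Hwang's proof, and our variance calculation is a shortened form of their Lemma 5.1. A samplewise comparison with an oracle interval is used by Han and Zhang (2026, Proposition 2.4), for a nonparametric prior and a coordinate chosen independently of the data. Our contribution is the comparison (A2)–(A3) and the resulting single proof. Everything that this proof needs is established below.

In section 2, we state the model and a finite-sample inequality for arbitrary estimators of the prior. In section 3, we apply it to the moment estimators and obtain both theorems. In section 4, we show that the logarithmic condition cannot be weakened in order. The proofs are in the Appendix.

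## 2. General Theorem on Plug-in Intervals

Throughout, the pairs $(\theta_i,X_i)$, $i=1,\dots,p$, are independent, with

$$\theta_i\sim\pi=N(\mu,\tau^2),\qquad X_i\mid\theta_i\sim N(\theta_i,\sigma_i^2). \tag{1}$$

The hyper-parameters $\mu$ and $\tau>0$ are fixed and unknown. The $\sigma_i>0$ are known and may depend on $p$. We fix $0<q<1$, write $Z$ for a standard normal variable, and define $z$ by $P(|Z|>z)=q$.

A *selection rule* is a measurable function of $X=(X_1,\dots,X_p)$ whose value is a set $\mathcal R\subset\{1,\dots,p\}$. Let $R$ be the size of $\mathcal R$ and put $w_i=I(i\in\mathcal R)/\max(R,1)$, so that $\sum_i w_i=I(R>0)$. The *Bayes FCR* of intervals $CI_1,\dots,CI_p$ is

$$FCR_\pi=E\sum_{i=1}^p w_i\,I(\theta_i\notin CI_i),$$

where the expectation is over both the parameters and the data.

Given estimators $\hat\mu$ and $\hat\tau\ge0$, we consider the closed intervals

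$$CI_i=[\hat M_iX_i+(1-\hat M_i)\hat\mu]\pm z\sqrt{\hat M_i}\,\sigma_i,\qquad \hat M_i=\frac{\hat\tau^2}{\hat\tau^2+\sigma_i^2}. \tag{2}$$

For $K>0$, we measure the estimation error by

$$\Delta_K=(z+K)\left|\frac{\hat\tau^2}{\tau^2}-1\right|+\frac{|\hat\mu-\mu|}{\tau}.$$

**THEOREM 2.1.** *Under model (1), for any estimators, any selection rule and any positive constants $t$, $K$ and $r$, the intervals (2) satisfy*

$$|FCR_\pi-qP(R>0)|\le 2t+P(\Delta_K>t)+P(0<R<r)+\frac pr\,P(|Z|>K). \tag{3}$$

The variances $\sigma_i^2$ do not appear explicitly in this bound. They matter only through the accuracy of the estimators and the size of the selected set.

**Example:** The Bayes intervals correspond to $\hat\mu=\mu$ and $\hat\tau=\tau$, for which $\Delta_K=0$. Taking $r=1$ and letting $K\to\infty$ and $t\to0$ recovers the known identity $FCR_\pi=qP(R>0)$.

## 3. Empirical Bayes Approach

From now on, (2) is formed with the estimators of Zhao and Hwang (2010),

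$$\hat\mu=\bar X,\qquad \hat\tau^2=\Big(\frac1p\sum_{i=1}^p(X_i^2-\sigma_i^2)-\bar X^2\Big)_+, \tag{4}$$

where $(a)_+=\max(a,0)$. The two theorems below are two choices of $r$ and $K$ in (3).

**THEOREM 3.1.** *Under model (1), if $\sum_{i=1}^p\sigma_i^4=o(p^2/\log p)$, then*

$$FCR_\pi-qP(R>0)\to0\quad\text{as }p\to\infty,$$

*uniformly over all selection rules. In particular, $\limsup_{p\to\infty}FCR_\pi\le q$ for every normal prior $\pi$ with $\tau>0$.*

The hypothesis $\sum_i\sigma_i^4=o(p^2/(\log p)^{1+\epsilon})$ implies ours for every $\epsilon>0$. Hence this theorem contains Theorem 3.1 of Zhao and Hwang.

**THEOREM 3.2.** *Under model (1), if $\sum_{i=1}^p\sigma_i^4=o(p^2)$ and $R/p\to\eta>0$ in probability, then $\lim_{p\to\infty}FCR_\pi=q$ for every normal prior $\pi$ with $\tau>0$.*

In either setting, $\limsup FCR_\pi\le q$ also holds for any intervals that, with probability tending to one, contain the intervals (2) for all $i$. Since $\hat\tau^2$ is consistent, one may therefore enlarge $z$ and truncate $\hat\tau^2$ from below at a non-random level tending to zero. Zhao and Hwang recommend modifications of this kind for finite $p$.

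## 4. Application to a Design with One Noisy Observation

A single large variance can disturb $\hat\tau^2$ enough to spoil the interval for an extreme observation. The following result is not used in proving the theorems above.

**THEOREM 4.1.** *In model (1), let $\mu=0$, $\tau=1$, $\sigma_1^2=Cp/\sqrt{\log p}$ with $C>0$, and $\sigma_i=1$ for $i\ge2$. Select only the index of the largest of $X_2,\dots,X_p$. Then $\sum_i\sigma_i^4\sim C^2p^2/\log p$, and*

$$\lim_{p\to\infty}FCR_\pi=P\Big(\Big|Z-\frac{C}{\sqrt2}(U^2-1)\Big|>z\Big)>q,$$

*where $U$ is standard normal and independent of $Z$.*

Thus $o$ cannot be replaced by $O$ in Theorem 3.1, and the condition on $R$ cannot be dropped from Theorem 3.2.

## 5. Conclusion

In model (1), the empirical Bayes and Bayes intervals can disagree about covering $\theta_i$ only if $\theta_i$ is near an endpoint of the Bayes interval, the prior is poorly estimated, or $X_i$ has a large sampling error. Selection has no effect on the first possibility, and the second concerns the whole sample. Only the third is sensitive to selection, and it accounts for the factor $\log p$. The argument uses the normal prior and the known variances; we make no claim for mixture priors or estimated variances.

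## Appendix: Proofs

We may assume that $\mu=0$ and $\tau=1$. To see this, apply $x\mapsto(x-\mu)/\tau$ to $X_i$, $\theta_i$ and $\hat\mu$, and divide $\sigma_i$ and $\hat\tau$ by $\tau$. The coverage events, $\Delta_K$ and the growth conditions are unchanged. The form of (4) is also preserved, because $p^{-1}\sum_iX_i^2-\bar X^2=p^{-1}\sum_i(X_i-\bar X)^2$.

**Proof of Theorem 2.1.** Put

$$e_i=\frac{\theta_i-X_i}{\sigma_i},\qquad T_i=\frac{e_i+\sigma_i\theta_i}{\sqrt{1+\sigma_i^2}}.$$

The $\theta_i$ and $e_i$ are independent standard normal variables. Hence $T_i$ is standard normal and uncorrelated with every $X_j=\theta_j-\sigma_je_j$. By joint normality it is independent of $X$, and so of $w_i$. For any Borel set $B$, therefore,

$$E\sum_i w_iI(T_i\in B)=P(Z\in B)\,P(R>0). \tag{A1}$$

By (2), $\theta_i\notin CI_i$ means that $|\hat M_i\sigma_ie_i+(1-\hat M_i)(\theta_i-\hat\mu)|>z\sqrt{\hat M_i}\,\sigma_i$. Multiplying by $(\hat\tau^2+\sigma_i^2)/(\sigma_i\sqrt{1+\sigma_i^2})$ gives

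$$\theta_i\notin CI_i\iff\left|T_i+\frac{(\hat\tau^2-1)e_i-\sigma_i\hat\mu}{\sqrt{1+\sigma_i^2}}\right|>z\,\hat\tau\sqrt{\frac{\hat\tau^2+\sigma_i^2}{1+\sigma_i^2}}. \tag{A2}$$

The left side of this inequality is within $|\hat\tau^2-1||e_i|+|\hat\mu|$ of $|T_i|$. The right side lies between $z$ and $z\hat\tau^2$, since $\hat\tau$ and the square root both lie between $1$ and $\hat\tau$. If $|e_i|\le K$, the two discrepancies add up to at most $\Delta_K$. Consequently,

$$\big|I(\theta_i\notin CI_i)-I(|T_i|>z)\big|\le I\big(\big||T_i|-z\big|\le t\big)+I(\Delta_K>t)+I(|e_i|>K). \tag{A3}$$

Multiply by $w_i$, sum over $i$ and take expectations. By (A1), the left side is at least $|FCR_\pi-qP(R>0)|$. Also by (A1), the first term on the right contributes at most $4t/\sqrt{2\pi}\le2t$. The second contributes at most $P(\Delta_K>t)$. For the third, $w_i\le1/r$ when $R\ge r$, so

$$\sum_iw_iI(|e_i|>K)\le I(0<R<r)+\frac1r\sum_iI(|e_i|>K).$$

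The expectation of this bound gives the last two terms of (3). ∎

**Proof of Theorems 3.1 and 3.2.** Let

$$\delta^2=\frac1{p^2}\sum_i(1+\sigma_i^2)^2\le\frac2p+\frac2{p^2}\sum_i\sigma_i^4 .$$

The $X_i$ are independent $N(0,1+\sigma_i^2)$, so $E\bar X^2\le\delta^2$ and $Var(p^{-1}\sum_iX_i^2)=2\delta^2$. Taking a positive part cannot increase the distance from $1$, so (4) gives $|\hat\tau^2-1|\le|p^{-1}\sum_i(X_i^2-EX_i^2)|+\bar X^2$. By the Markov and Cauchy–Schwarz inequalities,

$$P(\Delta_K>t)\le\frac{(z+K)(\sqrt2\,\delta+\delta^2)+\delta}{t}. \tag{A4}$$

For Theorem 3.1, take $r=1$ and $K=2\sqrt{\log p}$. The hypothesis gives $K\delta\to0$, so (A4) tends to zero. The third term of (3) vanishes, and the fourth is at most $2pe^{-K^2/2}=2/p$. Thus (3) is at most $2t+o(1)$, uniformly over selection rules. Let $t\to0$.

For Theorem 3.2, take $r=\eta p/2$ and keep $K$ fixed. Now $\delta\to0$ and $P(R<r)\to0$, so $\limsup|FCR_\pi-q|\le2t+(2/\eta)P(|Z|>K)$. Let $t\to0$ and $K\to\infty$. ∎

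**Proof of Theorem 4.1.** The formula for $\sum_i\sigma_i^4$ is immediate. Let $U_p=X_1/\sqrt{1+\sigma_1^2}$. Both $\bar X$ and $p^{-1}\sum_{i\ge2}(X_i^2-2)$ are $O_P(p^{-1/2})$, so (4) gives

$$\sqrt{\log p}\,(\hat\tau^2-1)=C(U_p^2-1)+o_P(1).$$

Let $J$ be the selected index. The $T_i$ are standard normal and independent of $X$, so $(T_J,U_p)$ has the law of $(Z,U)$.

We use the standard fact that the maximum of $n$ independent standard normal variables, divided by $\sqrt{2\log n}$, tends to $1$ in probability. It gives $X_J/\sqrt{\log p}\to2$. Since $e_J=T_J/\sqrt2-X_J/2$, it follows that $e_J/\sqrt{\log p}\to-1$ in probability. With $i=J$, the inequality in (A2) becomes

$$\Big|T_J-\frac C{\sqrt2}(U_p^2-1)+o_P(1)\Big|>z+o_P(1).$$

The variable $Z-C(U^2-1)/\sqrt2$ has a continuous distribution, so Slutsky's theorem gives the stated limit. The limit exceeds $q$ because $P(|Z-a|>z)>q$ for every $a\ne0$. ∎
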